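# Slack-Scaled Gradient Trajectories Can Converge to Nonoptimal Points of Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Control of Infeasibility method for inequality constraints follows a projected gradient $\zeta$ in which the slack variables are scaled, and it lets the barrier parameter $\mu$ vanish quickly. We show that the continuous trajectory of this direction can fail on convex programs that satisfy Slater's condition. Take a smooth program of this kind with at least three variables and one strongly concave constraint. Choose a boundary point at which the gradients of the objective and of the constraint are independent. The constraint can be replaced by two arbitrarily small smooth perturbations of itself, without changing the feasible set, so that an open set of trajectories converges to the chosen point. This holds for $\mu=0$, and under any given bound $\mu\le\psi(\|\zeta\|)$ with $\psi(r)\le r/3$ and $\psi(r)=o(r)$. On the other hand, if $\mu$ decreases to zero and $\|\zeta\|\le\beta\mu$, convergence to the optimal value is guaranteed on all compact convex programs with a Slater point exactly when $\beta\le\sqrt2$. The results concern feasible trajectories and untruncated least squares multipliers.

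**Keywords** nonlinear programming · interior point · affine scaling · continuous trajectories

**Mathematics Subject Classification** 65K05 · 90C25 · 90C51

## 1 Introduction

In this paper, we examine the tangential direction of the Dynamic Control of Infeasibility (DCI) method, which Siqueira and Gomes [14] extended from equality constraints [4] to inequalities. The method adds slack variables, scales each one by its current value, as in [6], and projects the scaled gradient of a barrier function onto the tangent space of the constraints.

A particular feature of DCI is its barrier parameter $\mu$. It is bounded by a multiple of the squared radius of the trust cylinder, and this radius is proportional to an estimate of the projected gradient $\zeta$. The barrier therefore becomes negligible, and the scaling alone must keep the iterates from sticking to the boundary. The theory in [14] assumes that the multiplier estimates are bounded. We ask whether the direction works without this assumption in the most favorable setting: a smooth convex problem, a strictly feasible start, and infinitesimal steps.

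The answer is negative. For example, the unit ball of $\mathbb R^3$ can be described by two $C^\infty$ concave constraints, both arbitrarily close to $1-\|x\|^2$, so that an open set of trajectories for minimizing $x_3$ converges to $(1,0,0)$. For a linear objective and $\mu=0$, the optimal value is always attained in the limit if there are fewer variables or fewer constraints.

We also determine how much barrier is needed. A small $\mu$ of order $o(\|\zeta\|)$ does not prevent convergence to a nonoptimal point, while $\mu=\gamma\|\zeta\|$ prevents it for every small $\gamma>0$. To guarantee the optimal value for trajectories that need not converge, with $\mu$ decreasing to zero, it suffices that $\|\zeta\|\le\sqrt2\,\mu$, and this constant is sharp.

For $\mu=0$, the direction is a nonlinear version of Dikin's affine scaling [7]. Related flows are studied in [8] under regularity assumptions. The continuous affine scaling trajectories solve linear programs [2], and Hessian Riemannian flows approach the optimal value of convex programs [3]. The failures of primal affine scaling in linear [10], semi-infinite [15] and semidefinite [12] programming concern finite steps, and the example of Wächter and Biegler [16] is nonconvex and has infeasible iterates. The ill-behaved central paths of [5, 9] still approach the optimal value. The closest result we know is due to Muramatsu and Vanderbei [13], who found a primal-dual trajectory for a semidefinite program with a nonoptimal limit. We know of no earlier example for a primal trajectory with finitely many smooth concave constraints. Our proofs borrow two familiar ideas: a cyclic motion can produce a net displacement, as in nonholonomic control [11], and flat functions can make gradient curves spiral [1].

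Section 2 defines the trajectory, and Section 3 constructs the main example. Section 4 gives conditions for global convergence and proves that the constant $\sqrt2$ is sharp. Section 5 contains final remarks.

## 2 The Trajectory

We consider the problem

$$\min\ f(x)\qquad\text{s.t.}\qquad c(x)\ge0, \tag{2.1}$$

where $c:\mathbb R^n\to\mathbb R^m$. We write $\Omega$ for the feasible set, $\Omega^\circ=\{x:c(x)>0\}$, and $f^*$ for the optimal value. Norms are Euclidean, and $\mathbf 1$ is the vector of ones.

**Hypothesis H1** *The function $f$ is convex, each $c_i$ is concave, and all are $C^2$. The set $\Omega$ is compact and $\Omega^\circ$ is not empty.*

As in [14], let $z=(x,s)$ with $s>0$, $S=\operatorname{diag}(s)$, $h(z)=c(x)-s$, and

$$\Lambda(z)=\begin{bmatrix}I&0\\0&S\end{bmatrix},\qquad g(z,\mu)=\begin{bmatrix}\nabla f(x)\\-\mu\mathbf 1\end{bmatrix},\qquad A(z)=\begin{bmatrix}\nabla c(x)&-S\end{bmatrix},$$

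where $\nabla c$ is the Jacobian. The orthogonal projection of $g$ onto the null space of $A$ is

$$\zeta=\begin{bmatrix}\zeta_x\\ \zeta_s\end{bmatrix}=g-A^Ty=\begin{bmatrix}\nabla f-\sum_i y_i\nabla c_i\\ Sy-\mu\mathbf 1\end{bmatrix}. \tag{2.2}$$

In the notation of [14], $\zeta=g_p$ and $y=-\lambda_{LS}$. Given a continuous function $\mu(t)\ge0$, a *trajectory* is a solution of

$$\dot z=-\Lambda(z)\zeta,\qquad x(0)\in\Omega^\circ,\qquad s(0)=c(x(0)).$$

The barrier rule of DCI, given by (3.2) and (3.6) of [14], corresponds to

$$\mu\le\min\{\mu^0,\ M\|\zeta\|^2\} \tag{2.3}$$

for constants $\mu^0$ and $M$. The algorithm truncates the multipliers before computing the projected gradient, and we do not model this truncation. However, it also bounds $\mu$ by a multiple of the infeasibility, so it selects $\mu=0$ at feasible points in either case.

Our first lemma eliminates the slack variables. From now on, $u_i=\ln c_i(x)$ and $w_i=1/c_i(x)$.

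**Lemma 1** *Under H1, a trajectory exists for all $t\ge0$ and satisfies $s=c(x)>0$ and*

$$(\dot x,\dot u)=-\zeta,\qquad y_i=w_i(\mu-\dot u_i)=\dot w_i+\mu w_i,\qquad \dot f=-\|\zeta\|^2+\mu\mathbf 1^T\dot u. \tag{2.4}$$

*A $C^1$ curve in $\Omega^\circ$ is a trajectory if, and only if,*

$$\dot x+\nabla f=\sum_i(\mu-\dot u_i)\nabla u_i. \tag{2.5}$$

*Proof* The matrix $A$ has full row rank, so $\zeta$ is $C^1$ in $z$. Moreover, $\dot h=-A\zeta=0$. Equations (2.4) and (2.5) follow from (2.2) and $g^T\zeta=\|\zeta\|^2$. Since $\|\zeta\|\le\|g\|$, the vector $u$ is bounded on bounded time intervals, which gives global existence.

Conversely, suppose that (2.5) holds, and define $y$ by (2.4). Then $-(\dot x,\dot u)=g-A^Ty$. This vector lies in the null space of $A$, so it equals $\zeta$. □

For $\mu=0$, equation (2.5) reads $(I+\sum_iw_i^2\nabla c_i\nabla c_i^T)\dot x=-\nabla f$. Adding $-\sum_iw_i\nabla^2c_i$ to the matrix would give the Hessian of $\frac12\|x\|^2-\sum_iu_i$, and hence a flow of the type studied in [3]. The two flows coincide for affine constraints.

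## 3 Convergence to Nonoptimal Points

We start from a problem with a single constraint $\sigma(x)\ge0$, a target point $x^*$ and a barrier rule $\psi$.

**Hypothesis H2** *We have $n\ge3$, the functions $f$ and $\sigma$ are $C^\infty$, and the problem $\min\{f:\sigma\ge0\}$ satisfies H1. Moreover, $\sigma(x^*)=0$, the vectors $\nabla f(x^*)$ and $\nabla\sigma(x^*)$ are linearly independent, and $\nabla^2\sigma(x^*)$ is negative definite.*

**Hypothesis H3** *The function $\psi:[0,\infty)\to[0,\infty)$ satisfies $\psi(r)\le r/3$, and $\psi(r)=o(r)$ as $r\to0$.*

Hypothesis H2 implies $f(x^*)>f^*$. Hypothesis H3 covers $\mu=0$, and it covers (2.3) when $M\mu^0\le1/9$.

We will replace $\sigma$ by two constraints. To treat trajectories and short steps together, we call a piecewise $C^1$ curve $x:[0,\infty)\to\Omega^\circ$ *admissible* if, with $\omega=\|(\dot x,\dot u)\|$,

$$\dot x+\nabla f=\sum_{i=1}^2(\mu-\dot u_i)\nabla u_i+E,\qquad 0\le\mu\le\psi(\omega),\qquad \|E\|\le\tfrac14\min\{\omega,\omega^2\}. \tag{3.1}$$

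Multiplying by $\dot x$, we obtain

$$\dot f\le-\Big(1-\frac{\sqrt2}{3}-\frac14\Big)\omega^2\le-\frac{\omega^2}{4}. \tag{3.2}$$

Equation (3.1) also gives $\|\nabla f\|=\mathcal O(\omega)$ on each compact subset of $\Omega^\circ$.

By H2, we can choose smooth coordinates $(\xi,\theta,\sigma)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ centered at $x^*$, with $\xi=f-f(x^*)$, on an open set where $\nabla^2\sigma$ is negative definite. After rescaling $\theta$, this set contains the disc $D=\{\xi=0,\ \|\theta\|\le1,\ \sigma=0\}$. We denote the partial derivatives of $x$ by $x_\theta$ and $x_\sigma$. Both are orthogonal to $\nabla f$. Let $G(\theta)$ be the positive definite matrix $x_\theta^Tx_\theta$ at $(0,\theta,0)$.

On a fixed neighborhood of $D$, the new constraints will be

$$c_i=\kappa_i(\theta)\,\sigma+\phi_i(\xi,\theta),\qquad \kappa_i>0,\quad\kappa_1\kappa_2=1,\quad\phi_i\ge0, \tag{3.3}$$

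where, at each level $\xi$, at least one $\phi_i$ vanishes identically. We measure proximity to the boundary by

$$W=\kappa_1w_1+\kappa_2w_2\in[1/\sigma,\ 2/\sigma].$$

The idea is to increase $W$ in three stages. First we raise one $\phi_i$, which leaves $W$ almost unchanged and makes the other constraint responsible for almost all of it. Then we use $\phi_i$ to steer $\theta$ to a place where the factor $\kappa$ of the other constraint is larger. That constraint keeps almost the same value, so $W$ grows. Finally, we lower $\phi_i$ again. The process costs an arbitrarily small decrease in $f$, so it can be repeated forever above the level $f(x^*)$.

For $l\ge1$, let $q_l=(4^{-l},0,\dots,0)\in\mathbb R^{n-2}$. Let $B_l$ and $2B_l$ be the open balls centered at $q_l$ with radii $4^{-l}/4$ and $4^{-l}/2$. We fix a smooth function $\ln\kappa_2$ that is constant on each $2B_l$, with a different value for each $l$. To obtain one, integrate in $\theta_1$ a series of nonnegative bump functions placed in the gaps between the balls, with rapidly decreasing positive coefficients. This function can be made as small as we wish in any given $C^N$ norm.

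The main result is based on two lemmas. The first provides the steering.

**Lemma 2** *Let $|l-l'|=1$ and $l_0=\min\{l,l'\}$. There is a smooth function $U(\tau,\theta)$ on $[\frac13,\frac23]\times\mathbb R^{n-2}$, vanishing for $\tau$ near both endpoints, such that every solution of*

$$\big(G+U_\theta U_\theta^T\big)\frac{d\theta}{d\tau}=-U_\tau U_\theta \tag{3.4}$$

*with $\theta(\frac13)\in2B_l$ satisfies $\|\theta\|\le\frac72\,4^{-l_0}$ throughout, and $\|\theta(\frac23)-q_{l'}\|\le4^{-l'}/8$.*

*Proof* Let $r=\|\theta-q_{l'}\|$ and $U=\frac12b_1(\tau)r^2+b_2(\tau)$. The point $(b_1,b_2)$ travels smoothly along the rectangle

$$(0,0)\to(1,0)\to(1,T)\to(0,T)\to(0,0),$$

resting at each corner. For $\|\theta\|\le1$, the eigenvalues of $(G+U_\theta U_\theta^T)^{-1}$ lie in an interval $[1/C_0,C_0]$ that does not depend on $T$. Hence $dr/d\tau=-\lambda b_1U_\tau r$, with $\lambda(\tau)\in[1/C_0,C_0]$.

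Initially, $r\le\frac52\,4^{-l_0}<1$. On the first side, $r$ does not increase. On the second, it decreases and is multiplied by at most $e^{-T/C_0}$. On the third, $|U_\tau|\le|db_1/d\tau|$ while $r\le1$, so $r$ is multiplied by at most $e^{C_0}$. On the fourth, $r$ is constant. Thus, for large $T$, the distance $r$ never exceeds its initial value and ends as small as we wish. Since $\|q_{l'}\|\le4^{-l_0}$, both claims follow. □

We call the set $\frac1{j+1}\le\xi\le\frac1j$ *slab $j$*. Its thickness is $\Delta_j=\frac1{j(j+1)}$, and we use on it the variable $\tau=(1/j-\xi)/\Delta_j\in[0,1]$. The next lemma describes the passage through one slab.

**Lemma 3** *Assume H2 and H3, and let $|l-l'|=1$. There are an index $i$, constants $K$ and $j_0$, and a smooth function $\Phi(\tau,\theta)\ge0$ that vanishes for $\tau$ near $0$ and $1$, with the following property.*

*Let $j\ge j_0$, and suppose that on slab $j$ we have $\phi_i=e^{K-\sqrt j}\,\Phi$ and $\phi_{3-i}=0$. If an admissible curve passes through a point of this slab with*

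$$\tau<\tfrac13,\qquad\theta\in B_l,\qquad W\ge e^{\sqrt j},$$

*then it later reaches $\tau=1$, with $\theta\in B_{l'}$ and $W\ge e^{\sqrt{j+1}}$. In between, $\sigma\le1/j$ and $\|\theta\|<4^{1-l_0}$.*

*Proof* Exactly one of $\kappa_1,\kappa_2$ is larger on $B_{l'}$ than on $B_l$. By symmetry, suppose that it is $\kappa_2$. We take $i=1$ and put

$$\Gamma=\ln\kappa_2(q_{l'})-\ln\kappa_2(q_l)>0.$$

On $[\frac13,\frac23]$, let $\Phi=e^U$, with $U$ from Lemma 2. On the other two thirds, let $\Phi$ depend only on $\tau$, rising monotonically from $0$ to $1$ on the first and falling monotonically to $0$ on the last.

We will choose $K\ge2$ large, and then $j_0$ large. The constants in $\mathcal O(\cdot)$ do not depend on $K$, $j$ or the curve. Write $a=e^{K-\sqrt j}$, so that $a\le1/j$ for large $j$. Let $X=\ln(aW)$, and let $X_0\ge K$ be its initial value. We follow the curve through the slab for as long as

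$$\|\theta\|\le1,\qquad X_0/2\le X\le2X_0, \tag{3.5}$$

and $\theta$ stays in $2B_l$ during the first third and in $2B_{l'}$ during the last. Under these conditions,

$$ae^{-2X_0}\le\sigma\le2ae^{-X_0/2}\le a. \tag{3.6}$$

*The equations in the variable $\tau$.* By (3.2), $\tau$ is increasing along the curve. Primes denote derivatives with respect to it. Define

$$\ell=1+\|\theta'\|+|u_1'|+|u_2'|,\qquad \nu=\mu t',\qquad p=\kappa_1\sigma/c_1\in(0,1],$$

so that $W=(1+p)/\sigma$. Since $c_2=\kappa_2\sigma$, we have $\sigma'=\mathcal O(\sigma\ell)$. Therefore $x'=x_\theta\theta'+\mathcal O(\Delta_j+\sigma\ell)$ and $\omega t'=\mathcal O(\ell)$. From (3.2), $\omega^2t'\le4\Delta_j$, and hence $\|E\|t'\le\Delta_j$.

By H3, for each $\eta>0$ there is $C_\eta$ such that $\psi(r)\le\eta r+C_\eta r^2$ for all $r$. It follows that $\nu=\mathcal O(\varepsilon_j\ell)$, where

$$\varepsilon_j=\frac1j+\inf_{\eta>0}\,(\eta+C_\eta\Delta_j)\longrightarrow0.$$

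Multiplying (3.1) by $t'x_\theta^T$ and by $t'\sigma x_\sigma^T$, we now obtain

$$x_\theta^Tx_\theta\,\theta'=\sum_{i=1}^2(\nu-u_i')\,\partial_\theta u_i+\mathcal O(\Delta_j+\sigma\ell), \tag{3.7}$$

$$u_2'+pu_1'=\mathcal O(\varepsilon_j\ell). \tag{3.8}$$

*The first and last thirds.* Here the $\kappa_i$ are constant and $\partial_\theta u_i=0$. Thus

$$\theta'=\mathcal O(\Delta_j+\sigma\ell),\qquad X'=-\frac{u_2'+pu_1'}{1+p}=\mathcal O(\varepsilon_j\ell). \tag{3.9}$$

Differentiating $c_1$ gives $u_1'=pu_2'+a\Phi_\tau/c_1$. Together with (3.8), this yields

$$(1+p^2)u_1'=a\Phi_\tau/c_1+\mathcal O(\varepsilon_j\ell).$$

Since $\Phi$ is monotone, $|u_1'|\le\pm u_1'+\mathcal O(\varepsilon_j\ell)$, with the plus sign on the first third and the minus sign on the last. By (3.8) and (3.9), $\ell\le1\pm2u_1'+\mathcal O(\varepsilon_j\ell)$, so $\ell\le2\pm4u_1'$ for large $j$.

By (3.6), $\kappa_1ae^{-2X_0}\le c_1\le(\kappa_1+1)a$. Hence $u_1$ lies in an interval of length $\mathcal O(X_0)$, and $\int\ell\,d\tau=\mathcal O(X_0)$. From (3.9) and (3.6), during each of these thirds $X$ changes by $\mathcal O(\varepsilon_jX_0)$, and $\theta$ changes by

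$$\mathcal O\big(\Delta_j+aX_0e^{-X_0/2}\big)=\mathcal O(1/j).$$

*The middle third.* Let $\delta=\varepsilon_j+e^{-K/2}$. Since $c_1\ge ae^U$, (3.6) gives $p=\mathcal O(\delta)$. From (3.8) and $u_1=\ln(\kappa_1\sigma+ae^U)$, we have

$$u_2'=\mathcal O(\delta\ell),\qquad u_1'=U_\tau+U_\theta^T\theta'+\mathcal O(\delta\ell),\qquad\partial_\theta u_1=U_\theta+\mathcal O(\delta).$$

Moreover, $\partial_\theta u_2=\mathcal O(1)$ and $x_\theta^Tx_\theta=G+\mathcal O(1/j)$. Therefore (3.7) becomes

$$\big(G+U_\theta U_\theta^T\big)\theta'=-U_\tau U_\theta+\mathcal O(\delta\ell).$$

These relations give $\ell=\mathcal O(1+\delta\ell)$, so $\ell=\mathcal O(1)$ when $\delta$ is small. By Gronwall's inequality, $\theta$ stays within $\mathcal O(\delta)$ of the solution of (3.4) with the same initial value. Also,

$$X=\ln a+\ln\kappa_2(\theta)-u_2+\ln(1+p).$$

Thus $X$ varies by $\mathcal O(1)$ during this third, and its net change is $\Gamma+\mathcal O(\delta)$.

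*Conclusion.* Take $K$ large and then $j_0$ large. The estimates above and Lemma 2 keep $X$ and $\theta$ strictly inside the ranges imposed in and after (3.5). So these conditions hold for as long as the curve is in the slab. By (3.6), the curve stays in a compact subset of $\Omega^\circ$ on which $\nabla f\ne0$. Hence $\omega$ is bounded away from zero, and (3.2) shows that $\tau=1$ is reached in finite time.

The assertions about $\theta$ follow from Lemma 2, since the errors are $\mathcal O(\delta)$. For a constant $C$, the final value of $X$ is at least

$$(1-C\varepsilon_j)X_0+\Gamma-C\delta\ \ge\ K+\Gamma-C\varepsilon_jK-C\delta\ \ge\ K+\Gamma/2.$$

Therefore $W\ge e^{\sqrt j+\Gamma/2}\ge e^{\sqrt{j+1}}$ for large $j$. □

We can now state the main theorem.

**Theorem 1** *Assume H2 and H3, and let $N\ge2$ and $\varepsilon>0$. There are $C^\infty$ concave functions $c_1,c_2$ with*

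$$\|c_i-\sigma\|_{C^N}<\varepsilon,\qquad\Omega=\{\sigma\ge0\},\qquad\Omega^\circ=\{\sigma>0\},$$

*and a nonempty open set $V\subset\Omega^\circ$, such that the following hold.*

*(i) Every trajectory with $x(0)\in V$ and $\mu(t)\le\psi(\|\zeta(t)\|)$ for all $t$ converges to the nonoptimal point $x^*$.*

*(ii) Let $\mu=0$, and consider the iteration $x^{k+1}=x^k-\alpha_k\zeta_x^k$ with the exact restoration $s^k=c(x^k)$. There is a positive continuous function $\bar\alpha$ on $\{x\in\Omega^\circ:f(x)>f^*\}$ such that $x^k\to x^*$ whenever $x^0\in V$, $0<\alpha_k\le\bar\alpha(x^k)$ and $\sum\alpha_k=\infty$. The last condition holds if $\alpha_k=\bar\alpha(x^k)$.*

*Proof* Apply Lemma 3 to each ordered pair $(l,l')$ with $|l-l'|=1$. For a fixed pair, the derivatives of order $r$ of $e^{K-\sqrt j}\Phi$ with respect to $(\xi,\theta)$ are $\mathcal O(j^{2r}e^{-\sqrt j})$ on the coordinate domain, which we may take bounded. We enlarge $j_0(l,l')$ so that the $C^{N+l}$ norm of this function is at most $1/j$ for $j\ge j_0(l,l')$.

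For a large $J$, choose a sequence $\{l_j\}_{j\ge J}$ such that

$$l_J=1,\qquad|l_{j+1}-l_j|=1,\qquad j\ge j_0(l_j,l_{j+1}),\qquad l_j\to\infty.$$

To do so, alternate between $1$ and $2$ until $j$ exceeds $j_0(2,3)$ and $j_0(3,2)$, then alternate between $2$ and $3$, and so on.

On slab $j\ge J$, define $\phi_1,\phi_2$ by Lemma 3 for the pair $(l_j,l_{j+1})$. Set them to zero elsewhere. They vanish near the faces of each slab, and all their derivatives tend uniformly to zero as $\xi\downarrow0$. Hence they are $C^\infty$, with $C^N$ norms at most $1/J$.

Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in the coordinate domain, and equal to $1$ on the neighborhood of $D$ used in (3.3). Define

$$c_i=e^{\chi\ln\kappa_i}\,\sigma+\chi\phi_i.$$

If $\ln\kappa_2$ was chosen small enough and $J$ is large enough, then $\|c_i-\sigma\|_{C^N}<\varepsilon$. The $c_i$ are then also concave, because $\nabla^2\sigma$ is negative definite on the support of $\chi$. Both $\phi_i$ are nonnegative and one of them vanishes at each point, so $\min\{c_1,c_2\}$ has the sign of $\sigma$. This identifies $\Omega$ and $\Omega^\circ$.

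Let $V$ be the set of points of slab $J$ with $0<\tau<\frac13$, $\theta\in B_1$ and $0<\sigma<e^{-\sqrt J}$. By Lemma 3 and induction, an admissible curve that starts in $V$ crosses all the slabs. While it crosses slab $j$, we have $\xi,\sigma\le1/j$ and $\|\theta\|\le4^{2-l_j}$. The crossing times tend to infinity, since $x^*\notin\Omega^\circ$. So the curve converges to $x^*$. This proves (i), in which $E=0$.

For (ii), consider the segment $t\mapsto x-t\zeta_x$ from a point $x\in\Omega^\circ$ with $f(x)>f^*$. At $t=0$, it satisfies (3.1) with $\mu=0$, $E=0$ and $\omega>0$. By continuity, it satisfies (3.1) and remains in this open set for a time that is locally bounded below in $x$. A partition of unity gives a positive continuous lower bound $\bar\alpha(x)$ for this time. If $\sum\alpha_k=\infty$, the polygon through the iterates is admissible, so it converges to $x^*$.

Finally, let $\alpha_k=\bar\alpha(x^k)$. Any finite part of the polygon can be continued by a trajectory with $\mu=0$, so $f(x^k)>f(x^*)$ for all $k$. By (3.2), $\omega\le4\|\nabla f\|$ is bounded. If $\sum\alpha_k$ were finite, $u$ would be bounded, and the iterates would stay in a compact subset of the domain of $\bar\alpha$. Then $\inf\alpha_k>0$, a contradiction. □

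Along the trajectories in (i), $\int\|\zeta\|^2dt<\infty$, so $\|\zeta\|$ takes arbitrarily small values. Since both $\nabla c_i(x^*)$ are parallel to $\nabla\sigma(x^*)$, the multipliers must be unbounded. There is thus no conflict with Theorem 1 of [14], which assumes bounded multipliers.

A small perturbation of the constraints does not give a quick escape either. Fix $\mu=0$, $x(0)\in V$ and any time $T$. By continuous dependence on the data, $f(x(T))>f(x^*)$ holds for all constraints sufficiently close to $c_1,c_2$ in the $C^2$ norm.

## 4 Global Convergence

We now give conditions that exclude this behavior. The next lemma applies to any trajectory with a nonoptimal limit.

**Lemma 4** *Under H1, suppose that a trajectory converges to $x^*$, with $f(x^*)>f^*$, and let $\mathcal A=\{i:c_i(x^*)=0\}$. There are $C^1$ functions $k_i$, positive at $x^*$, and constants $\eta,C>0$ such that, for large $t$,*

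$$\sum_{i\in\mathcal A}k_i(x)\,y_i\le-\eta+C(\mu+\|\zeta\|). \tag{4.1}$$

*Proof* Choose $\hat x\in\Omega^\circ$ with $f(\hat x)<f(x^*)$. Let $d=\hat x-x^*$ and $k_i=\nabla c_i^Td$. By H1, $\nabla f(x^*)^Td<0$, and $k_i(x^*)\ge c_i(\hat x)>0$ for $i\in\mathcal A$. Now multiply the first block of (2.2) by $d$. For $i\notin\mathcal A$, use $|y_i|\le w_i(\mu+\|\zeta\|)$ and the boundedness of $w_i$. □

As a first consequence, three variables and two constraints form the smallest possible example with a linear objective and $\mu=0$.

**Theorem 2** *Under H1, let $f$ be linear and $\mu=0$. If $m=1$ or $n\le2$, then $f(x(t))\to f^*$ along every trajectory.*

*Proof* We may assume $\nabla f\ne0$. Then $\zeta\ne0$ on $\Omega^\circ$, $f$ decreases strictly, and $\int\|\zeta\|^2dt<\infty$. Since $\dot x$ is bounded, all accumulation points lie on the boundary of $\Omega$.

Suppose that $f(x(t))\to\bar f>f^*$. An accumulation point neither minimizes nor maximizes $f$ on $\Omega$. Each active gradient at such a point is nonzero by H1, and so it is linearly independent of $\nabla f$. This is impossible if $n=1$. If $m=1$, it keeps $\zeta_x=\nabla f-y_1\nabla c_1$ away from zero for large $t$, which is also impossible.

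Let $n=2$. The line $f=\bar f$ meets the boundary in two points, and the set of accumulation points is connected. So the trajectory converges to a point $x^*$. For $i\in\mathcal A$, the functions $(f,c_i)$ are local coordinates at $x^*$. Hence $k_i(x)=\hat k_i(f(x))+\mathcal O(c_i(x))$, with $\hat k_i$ positive and $C^1$.

Put $W=\sum_{i\in\mathcal A}\hat k_i(f)w_i$. We have $y_i=\dot w_i$ and $|c_iy_i|\le\|\zeta\|$. By (4.1), for suitable constants and large $t$,

$$\dot W\le-\eta+C_1\|\zeta\|-C_1\dot f\,W\le-\frac\eta2+C_2\|\zeta\|^2-C_1\dot f\,W.$$

Therefore $We^{C_1f}\to-\infty$, which contradicts $W\ge0$. □

We turn to barrier parameters that are at least proportional to $\|\zeta\|$. By (2.2), the condition $\|\zeta\|\le\beta\mu$ forces $y\ge0$ when $\beta\le1$. The next theorem also covers larger $\beta$, for which the multipliers may have the wrong sign.

**Theorem 3** *Under H1, consider a trajectory that satisfies $\|\zeta\|\le\beta\mu$ for all large $t$.*

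*(i) If $\frac1T\int_0^T\mu\,dt\to0$ and the trajectory converges, then its limit is optimal.*

*(ii) If $\beta\le\sqrt2$, and $\mu$ is nonincreasing and tends to zero, then $f(x(t))\to f^*$.*

*Proof* (i) Suppose that the limit $x^*$ is not optimal, and put $W=\sum_{i\in\mathcal A}k_i(x^*)w_i$. By (2.4), $\dot W=\sum_{i\in\mathcal A}k_i(x^*)y_i-\mu W$. Since $|y_i|\le(1+\beta)\mu w_i$, for large $t$ we have

$$\sum_{i\in\mathcal A}|k_i(x^*)-k_i(x)|\,|y_i|\le\mu W.$$

Thus (4.1) gives $\dot W\le-\eta+C(1+\beta)\mu$. Hence $W\to-\infty$, a contradiction.

(ii) Let $\hat x$ be a solution of (2.1). At any instant at which $y\ge0$, the function $f-y^Tc$ is convex, so $f^*\ge f(x)-y^Tc(x)+\zeta_x^T(\hat x-x)$. By (2.2), this implies

$$f(x)-f^*\le m\mu+(\sqrt m+\operatorname{diam}\Omega)\|\zeta\|.$$

The right side tends to zero. Consequently, for each $\varepsilon>0$ and all large $t$,

$$f(x)\ge f^*+\varepsilon\quad\Longrightarrow\quad\dot u_i>\mu\ \text{ for some }i. \tag{4.2}$$

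Suppose that $\liminf f>f^*$. Then the open sets $\{t:\dot u_i>\mu\}$ cover a half-line on which $\|\dot u\|^2\le2\mu^2$. On this half-line they are pairwise disjoint, so a single one covers it. For the corresponding index, $\|\zeta\|\le\sqrt2\,\dot u_i$. Since $u_i$ is bounded above, $\int\|\zeta\|dt<\infty$, and the whole vector $u$ is bounded. Then (2.2) gives $y\to0$ and $\nabla f\to0$, so $f\to f^*$ by convexity. This contradiction shows that $\liminf f=f^*$.

Let $\bar u$ be an upper bound for all the $u_i$, and let $Q=\sum_i(\bar u-u_i)\ge0$. By (2.4), $\|\zeta\|^2=-\dot f-\mu\dot Q$. Since $\mu$ is nonincreasing, integration by parts gives

$$\int_0^\infty\|\zeta\|^2dt\le f(x(0))-f^*+\mu(0)Q(0).$$

Whenever $t$ is large and $f\ge f^*+\varepsilon$, (4.2) gives $\mu\le\|\zeta\|$, and so $\dot f\le\sqrt m\,\|\zeta\|^2$. Therefore, after a late instant $t_0$ at which $f\le f^*+\varepsilon$, we always have

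$$f\le f^*+\varepsilon+\sqrt m\int_{t_0}^\infty\|\zeta\|^2dt.$$

This proves that $f\to f^*$. □

Part (i) applies to the rule $\mu=\gamma\|\zeta\|$ for every $0<\gamma<1/\sqrt m$, because (2.4) then gives $\int\mu^2dt<\infty$. So the condition $\psi(r)=o(r)$ cannot be dropped from Theorem 1.

### 4.1 Sharpness of the constant

For $\beta>\sqrt2$, two multipliers can be negative at once, so the wrong sign can pass from one constraint to another. We use this to build a trajectory that spirals toward the equator of a sphere. The first lemma prescribes the motion of the slack variables.

**Lemma 5** *For $R>\sqrt2$, there is a smooth $2\pi$-periodic map $v:\mathbb R\to\mathbb R^3$ with $\|v\|=R$, $\max_iv_i>1$ and $\min_iv_i\le0$, whose mean value is $-\delta\mathbf 1$ for some $\delta>0$.*

*Proof* On the unit sphere, follow the shortest arc from $(1,0,0)$ to $\frac19(7,-4,-4)$, rest there, and return. Then follow the shortest arc to $(0,1,0)$. Repeat this twice, permuting the coordinates cyclically. By stopping at the corners, we obtain a smooth loop.

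Each point of the loop has a coordinate at least $1/\sqrt2$ and a nonpositive coordinate. By symmetry, the three coordinates have the same mean. This mean is negative if the rests at $\frac19(7,-4,-4)$ and its permutations take most of the period. It remains to multiply the loop by $R$. □

The second lemma provides concave functions with prescribed slopes on the unit sphere. Here $\sigma=1-\|x\|^2$.

**Lemma 6** *For every positive $C^\infty$ function $\kappa$ on $\mathbb R^3$, there is a $C^\infty$ concave function $\bar c$ with the sign of $\sigma$ such that, on the unit sphere, $\nabla\bar c=\kappa\nabla\sigma$ and $\nabla^2\bar c$ is negative definite.*

*Proof* On the sphere, the Hessian of $\tilde c=\kappa\sigma-K\sigma^2$ is

$$-2\kappa I+\nabla\kappa\nabla\sigma^T+\nabla\sigma\nabla\kappa^T-2K\nabla\sigma\nabla\sigma^T,$$

which is negative definite for large $K$. Choose $\eta>0$ so that, for $|\sigma|\le\eta$, the Hessian remains negative definite and $\tilde c$ has the sign of $\sigma$.

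For $0\le\sigma\le\eta$, compose $\tilde c$ with a smooth, concave, nondecreasing function that is the identity near $0$ and is constant from $\frac12\min_{\sigma=\eta}\tilde c$ onward. Extend the result by this constant to $\sigma\ge\eta$.

For $-\eta\le\sigma\le0$, use $F(\tilde c,1+K'\sigma)$. Here $F(a,b)$ is a smooth concave function, nondecreasing in each variable, that equals $\min\{a,b\}$ when $|a-b|\ge\frac12$. Take $K'$ so large that $1+K'\sigma<\tilde c-1$ where $\sigma=-\eta$, and use $1+K'\sigma$ for $\sigma\le-\eta$.

The resulting function is smooth and locally concave, hence concave. It equals $\tilde c$ near the sphere, and concavity then gives its sign everywhere. □

To close the section, we show that Theorem 3(ii) fails for every larger constant.

**Theorem 4** *For every $\beta>\sqrt2$, there is a $C^\infty$ problem satisfying H1, with $n=m=3$, $f(x)=x_3$ and $f^*=-1$, that has a trajectory along which $\mu$ decreases to zero, $\|\zeta\|\le\beta\mu$ for all $t$, and $f(x(t))\to0$.*

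*Proof* We first prescribe the trajectory, and then fit the constraints to it. Choose $R\in(\sqrt2,\beta)$ and $\varepsilon>0$ with $R^2+\varepsilon^2<\beta^2$, and take $v$ from Lemma 5. Primes denote derivatives with respect to a parameter $\tau\ge0$.

Let $u'=v(\varepsilon\tau)$ and $s_i=e^{u_i}$. Then $u_i=-\delta\tau+P_i(\varepsilon\tau)$, where $P_i$ is smooth and $2\pi$-periodic. On the unit sphere, let

$$x(\tau)=(r\cos\varepsilon\tau,\ r\sin\varepsilon\tau,\ \xi),\qquad r=\sqrt{1-\xi^2},$$

where the height $\xi(\tau)$ satisfies

$$\xi'=-\xi^2\big(\|x'\|^2+R^2-\mathbf 1^Tv\big). \tag{4.3}$$

To solve (4.3), write $\xi'=-\xi^2p$. The equation becomes

$$p=\varepsilon^2r^2+\xi^4p^2/r^2+R^2-\mathbf 1^Tv.$$

Since $v$ has a nonpositive coordinate, $\mathbf 1^Tv\le\sqrt2R<R^2$. For small $|\xi|$, the implicit function theorem gives a smooth positive solution $p(\xi,\varepsilon\tau)$, periodic in its second argument. We start from a small $\xi(0)>0$. Then $\xi$ decreases to zero, $(1/\xi)'=p$ lies between two positive constants, all derivatives of $x(\tau)$ are bounded, and $\|x'\|^2+R^2\le\beta^2$.

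Define $\mu=\xi^2$, and define the time $t$ by $d\tau=\mu\,dt$. Then $t\to\infty$ and $\|(\dot x,\dot u)\|\le\beta\mu$. The multipliers required by (2.4) are

$$y_i=\mu e^{\delta\tau}Y_i(\varepsilon\tau),\qquad Y_i=e^{-P_i}(1-v_i).$$

The periodic vector $Y$ always has a positive and a negative coordinate. So it is locally orthogonal to a smooth positive vector. A partition of unity gives a smooth periodic vector $\kappa>0$ with $\kappa^TY=0$. We regard $\kappa_i$ as a function of the longitude near the equator, extend it to a positive smooth function on $\mathbb R^3$, and take $\bar c_i$ from Lemma 6. Along the curve, for large $\tau$,

$$\bar c_i=0,\qquad\sum_iy_i\nabla\bar c_i=0. \tag{4.4}$$

Let $\Pi$ be the orthogonal projection onto the horizontal plane, and put

$$b_i(\tau)=\frac{y_i}{\|y\|^2}\,\Pi\dot x=e^{-\delta\tau}\frac{Y_i}{\|Y\|^2}\,\Pi x'.$$

For a point $q$ with small height $q_3>0$, let $\tau$ solve $\xi(\tau)=q_3$, and define

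$$\phi_i(q)=s_i(\tau)+b_i(\tau)^T(q-x(\tau)).$$

For $q_3\le0$, let $\phi_i(q)=0$. All derivatives of $s_i$ and $b_i$ with respect to $\tau$ are $\mathcal O(e^{-\delta\tau})$, while those of $\tau$ with respect to $q_3$ grow at most polynomially in $\tau$. Hence $\phi_i$ is $C^\infty$ near the equator, and all its derivatives vanish on the plane $q_3=0$.

Let $\chi$ be a cutoff function equal to $1$ near the equator and supported within distance $\varrho$ of it, with $\|\chi\|_{C^2}=\mathcal O(\varrho^{-2})$. Then $\|\chi\phi_i\|_{C^2}\to0$ as $\varrho\to0$. For small $\varrho$, the functions $c_i=\bar c_i+\chi\phi_i$ are therefore concave. Outside the support of $\chi$, the feasible set coincides with the unit ball. So H1 holds and $f^*=-1$.

We discard an initial part of the curve, so that (4.4) holds and $\chi=1$ near the remaining part. Then $c_i(x)=s_i>0$. It remains to verify that

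$$E=\dot x+\nabla f-\sum_iy_i\nabla c_i$$

vanishes. Since $\Pi\nabla\phi_i=b_i$, equation (4.4) gives $\Pi E=\Pi\dot x-\sum_iy_ib_i=0$. Moreover, by (4.3),

$$E^T\dot x=\|\dot x\|^2+\dot\xi-\sum_iy_i\dot s_i=\mu^2\big(\|x'\|^2+R^2-\mathbf 1^Tv\big)+\mu\xi'=0.$$

As $\dot x_3\ne0$, we conclude that $E=0$. By Lemma 1, the curve is a trajectory. Along it, $\|\zeta\|=\|(\dot x,\dot u)\|\le\beta\mu$ and $f=\xi\to0$. □

## 5 Conclusion

We have shown that convexity, smoothness and Slater's condition do not ensure that the slack-scaled projected gradient leads to a solution. Its trajectories can converge to a prescribed nonoptimal boundary point from an open set of starts, even on a ball with a linear objective. A barrier parameter of smaller order than $\|\zeta\|$ does not prevent this, while a proportional one does. When $\mu$ decreases to zero, $\sqrt2$ is the largest $\beta$ for which $\|\zeta\|\le\beta\mu$ guarantees the optimal value.

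The examples use flat functions, exact feasibility, and infinitesimal or sufficiently short steps. We make no claim about analytic data. We also have not determined whether the complete DCI algorithm, with truncated multipliers, second order models and infeasible iterates inside the trust cylinders, can fail in the same way.
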